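# The Breakdown Point of Diffusion Priors for Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained diffusion models are widely used as priors for inverse problems, and robust losses have been proposed to protect them from outliers. Existing theory for these solvers bounds the influence of outliers but does not say whether the signal is recovered. We determine, up to constants, the largest fraction $\varepsilon^*$ of adversarial outliers that any solver with query access to the score network can correct. For Gaussian measurements, priors of metric entropy $k$, networks with mean squared error $e^{-L}$, and $Q$ network evaluations,
$$(\varepsilon^*)^2\log(e/\varepsilon^*)\;\asymp\;\min\Big\{1,\frac{L+\log Q}{k}\Big\}.$$
Exact scores therefore correct a constant fraction of outliers. With polynomial accuracy and polynomially many evaluations, the breakdown point is only of order $k^{-1/2}$, whatever loss or sampler is used. A calibrated form of robust guidance attains the law for every prior. It also tolerates any fraction below one of outliers that are independent of the measurement matrix.

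## 1 Introduction

An inverse problem asks for a signal $x$ given measurements $y\approx Ax$. When there are far fewer measurements than unknowns, a prior must supply the missing information, and diffusion models are now a standard choice. Solvers such as diffusion posterior sampling (DPS; Chung et al., 2023) alternate a pretrained denoiser with a step toward the data. A few grossly wrong measurements can ruin that step.

**On Recovery with Diffusion-Based Solvers.** Without outliers, exact posterior sampling recovers a signal from $O(k)$ Gaussian measurements, where $k$ is the metric entropy of the prior (Jalal et al., 2021). Posterior sampling is intractable in general under cryptographic assumptions (Gupta et al., 2024). Efficient guarantees under Gaussian noise are known for log-concave priors (Xun et al., 2025) and Bernoulli–Gaussian priors (Lee et al., 2026). A recurring difficulty is that a network is accurate only on average over its training distribution, and an algorithm can leave that distribution (Xun et al., 2025; Cao et al., 2026).

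**On Robustness under Outlier Contamination.** For sparse signals, $\ell_1$ regression corrects a constant fraction of adversarial outliers (Karmalkar and Price, 2019). Jalal et al. (2020) give robust guarantees for generator networks, provided that a nonconvex objective can be optimized. For diffusion priors, Zheng et al. (2026) study Huber losses empirically. Our starting point is the robust diffusion posterior (RDP) of Yang et al. (2026), who down-weight large residuals and prove that the posterior influence function is bounded. Their bound is the same whether one measurement or all of them are replaced, so it cannot certify recovery. To our knowledge, no earlier work determines how many outliers a learned diffusion prior can correct.

**Contributions.**

- We determine the breakdown point of diffusion-based solvers as a function of the entropy of the prior, the accuracy of the network and the query budget (Theorem 3.1).
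- We prove a barrier for all solvers, including those that differentiate through the network (Theorem 3.2). With Gaussian measurement noise, a version of it holds for arbitrary measurement designs.
- We give a matching algorithm (Theorem 3.3). Its guarantee is dimension-free and needs no convexity or smoothness. It holds against an adversary who knows the signal, the matrix and the network.

## 2 Background

### 2.1 Bayesian Inverse Problems with Outliers

The signal $x$ is drawn from a prior $\mu$ on the ball of radius $2$ in $\mathbb R^d$. The prior has *entropy $k$ at scale $\eta$* if at most $e^k$ balls of radius $\eta$ cover its support. Unless stated otherwise, $A\in\mathbb R^{m\times d}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of the signal and the network. We observe
$$y=Ax+\xi+o,\qquad \|o\|_0\le\varepsilon m .$$

The *oblivious noise* $\xi$ is such that $(x,\xi)$ is independent of $A$. We require only that $|\xi_i|\le\sigma$ for at least $\kappa m$ indices, where $\kappa\in(0,1]$. Its other entries are arbitrary.

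The *adversarial outliers* $o$ may depend on $x$, $A$, $\xi$, the prior and the network. They may not depend on the solver's private randomness.

We write
$$\omega(\varepsilon)=\varepsilon^2\log(e/\varepsilon),\qquad \omega(0)=0.$$
The letters $c,C$ denote positive universal constants that may change from line to line, and $Z$ is a standard Gaussian vector.

### 2.2 Diffusion Models for Inverse Problems

For $X\sim\mu$ and $V=X+sZ$, the exact denoiser is $D_\mu(v,s)=\mathbb E[X\mid V=v]$. By Tweedie's formula, a score network is equivalent to an approximate denoiser $D$. We call $D$ *$L$-accurate* if
$$\mathbb E\|D(V,s)-D_\mu(V,s)\|^2\le s^2e^{-L}\qquad\text{for all }s>0 .$$
Equivalently, its excess noise-prediction loss is at most $e^{-L}$ at every noise level.

We also use a notion that refers to a single signal. A denoiser is *$(k,\eta,L)$-reliable at $(x,s)$* if
$$\mathbb P\big(\|D(x+sZ,s)-x\|>\eta+s\sqrt k\big)\le e^{-L}.$$

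A *$Q$-query solver* is a randomized algorithm that receives $(A,y)$ and learns about $\mu$ only through at most $Q$ adaptive queries $(v,s)$. A query returns $D(v,s)$ and every derivative in $v$ that exists there. Computation between queries is unrestricted. DPS, RDP and other plug-and-play samplers are solvers in this sense. Our question is:

> *What fraction of outliers can such a solver correct, and which properties of the network determine that fraction?*

## 3 Method

Section 3.1 states the breakdown law and the barrier behind it. Section 3.2 presents the algorithm that attains it. All proofs are in Appendix B.

### 3.1 Breakdown of Diffusion-Based Solvers

Take $\xi=0$. Call $\varepsilon\in[0,1/2]$ *correctable* if there is an $m$ such that, in every dimension $d$, some $Q$-query solver achieves
$$\mathbb P(\|\hat x-x\|\le 1/2)\ge 2/3$$
for every prior of entropy $k$ at scale $1/12$, every $L$-accurate network and every adversary. The number $m$ may be arbitrarily large, but it may not grow with $d$, since otherwise no prior would be needed. The *breakdown point* $\varepsilon^*(k,L,Q)$ is the supremum of the correctable fractions.

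**Theorem 3.1 (Breakdown law).** *For $k\ge C$, $L\ge C\log k$ and $Q\ge C$,*
$$c\min\Big\{1,\frac{L+\log Q}{k}\Big\}\le\omega\big(\varepsilon^*(k,L,Q)\big)\le C\min\Big\{1,\frac{L+\log Q}{k}\Big\}.$$
*The left inequality is attained with $m=O(k)$ measurements.*

The right inequality follows from case (a) of the next result.

**Theorem 3.2 (Barrier).** *There is a universal constant $C_0$ with the following property. Let $k\ge C_0$, $L\ge\log k$, $d\ge C_0k^2$ and $\varepsilon\in(0,1/2]$. Assume one of the following.*

*(a) $A$ is Gaussian, $\xi=0$, $d\ge C_0m^2$, and $k\,\omega(\varepsilon)\ge C_0L$.*

*(b) $A$ is any fixed matrix with $m\le d/2$ rows of squared norm at most $2d$, $\xi\sim\mathcal N(0,I_m)$, and $k\varepsilon^2\ge C_0L$.*

*Then for every solver making at most $e^L$ queries, there are a prior on at most $e^k$ points, an $L$-accurate network and an adversary such that*
$$\mathbb P(\|\hat x-x\|\le1/2)\le1/10 .$$
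*The network is continuously differentiable in $v$, with $\|\nabla_vD(v,s)\|\le C/(\varepsilon s^2)$.*

*In case (a), the accurate network can be replaced by a denoiser that is $C/\sqrt{\omega(\varepsilon)}$-Lipschitz and $(500k,0,L)$-reliable at every support point and noise level.*

The hard prior is a random codebook, and the network is uninformative on atypical inputs. Xun and Price (2026) used these two devices for lower bounds on unconditional sampling. Our additions are a hidden direction $u$ attached to each codeword $x$, and an attack that exploits it.

The network ignores $x$ whenever the query has a noticeable correlation with $u$. Gaussian training noise almost never produces such a query. The adversary, however, can arrange that
$$\mathbb E[u\mid A,y]\approx\theta\,\mathbb E[x\mid A,y],\qquad\theta\asymp\sqrt{\omega(\varepsilon)}.$$
Every query that the solver aims at $x$ is then also aimed at $u$.

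### 3.2 Calibrated Robust Guidance

To match the barrier, we make each query resemble a training input $x+sZ$ as closely as the outliers allow. Let
$$\psi(t)=t/\sqrt{1+t^2}.$$
This is the residual multiplied by the inverse multi-quadratic weight used in RDP. Let $\lambda\ge20$ be the universal constant of Lemma B.1.

> **Algorithm 1: Calibrated robust guidance**
>
> **Input:** $A$, $y$, denoiser $D$, parameters $k,\sigma,\kappa$ and $\eta\in(0,1]$, batch size $b$.
>
> Set $J=\lceil\log_2(2/\eta)\rceil$, $\hat x_0=0$ and $\rho_0=2$. Draw $J$ disjoint uniformly random batches $(A^{(j)},y^{(j)})$ of $b$ rows each. For $j=1,\dots,J$:
>
> 1. Set $\tau_j=\rho_{j-1}+\sigma$, $\;s_j=\lambda\tau_j/(\kappa\sqrt b)$ and $\rho_j=\eta+s_j\sqrt k$.
> 2. Compute $r=y^{(j)}-A^{(j)}\hat x_{j-1}$.
> 3. Draw independent $U_i\sim\mathrm{Unif}[-1,1]$. Set $w_i=1$ if $U_i\le\psi(r_i/\tau_j)$, and $w_i=-1$ otherwise.
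> 4. Set $M=\big\lceil\max\{\sum_i\psi'(r_i/\tau_j),\,\kappa b/10\}\big\rceil$ and $\gamma=\tau_j\sqrt b/M$.
> 5. With fresh Gaussian $Z_j$, set $v_j=\hat x_{j-1}+\frac{\tau_j}{M}(A^{(j)})^\top w+\sqrt{s_j^2-\gamma^2}\,Z_j$.
> 6. Set $\hat x_j=D(v_j,s_j)$.
>
> **Return:** $\hat x_J$.

The levels $s_j$ are deterministic, and $\gamma\le10s_j/\lambda$. The algorithm uses $J$ network evaluations and $O(md)$ further operations.

**Theorem 3.3 (Recovery).** *Fix $x$ with $\|x\|\le2$. Suppose that $Jb\le m$,*
$$\max\{8,\ \log b,\ b\,\omega(\varepsilon)\}\le L\le k\le\frac{\kappa^2b}{4\lambda^2},$$
*and $D$ is $(k,\eta,L)$-reliable at $(x,s_j)$ for all $j\le J$. Then, against every adversary, with probability at least $1-2Je^{-L/4}$,*
$$\|\hat x_J-x\|\le3\eta+\frac{2\lambda\sigma}{\kappa}\sqrt{\frac kb}.$$

**Choice of the update.** The normalization by $\sum_i\psi'$ is that of one-step M-estimation (Bickel, 1975). Back-projecting signs follows Plan and Vershynin (2013). Keeping the effective noise Gaussian is the principle of denoising-based message passing (Metzler et al., 2016). The added noise acts as randomized smoothing (Cohen et al., 2019).

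The analysis has two obstacles. A direct union bound over corruptions requires $L\gtrsim b\varepsilon\log(e/\varepsilon)$, which is too large by a factor $1/\varepsilon$. We gain this factor by bounding the *increments* of the distance to a safe set. Also, the adversary sees all batches, so a new batch is not independent of the current iterate. We handle this by constructing the dangerous sets backward in time.

**Sources of reliability.** Reliability can be obtained from accuracy, from additional queries, or from smoothness.

**Lemma 3.4.** *Let $1\le K\le k$ and $s>0$.*

*(i) If $\mu$ has entropy $k$ at scale $\eta$ and $D$ is $K$-accurate, then $D$ is $(81k,2\eta,K/2)$-reliable at $(x,s)$ for all $x$ outside a set of $\mu$-measure at most $2e^{-K/2}$.*

*(ii) There is a randomized denoiser, calling $D$ at most $e^{4K}$ times, with the following property. If $D$ is $(k,\eta,2)$-reliable at $(x,2s)$, then the new denoiser is $(121k,\eta,K/2)$-reliable at $(x,s)$, except with probability $3e^{-K/2}$ over its seed.*

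*(iii) If $D(\cdot,s)$ is $\Lambda$-Lipschitz and $(k,\eta,1)$-reliable at $(x,s)$, then it is $(4k,\eta,k/(2\Lambda^2))$-reliable there.*

## 4 Result Analysis

(1) *Polynomial resources give a square-root law.* If $e^L$ and $Q$ are polynomial in $k$, Theorem 3.1 gives $\omega(\varepsilon^*)\asymp(\log k)/k$, that is, $\varepsilon^*\asymp k^{-1/2}$. Correcting a constant fraction for all priors requires exponentially small score error or exponentially many queries, and either suffices.

(2) *Bounded influence does not imply recovery.* The accurate network in Theorem 3.2 satisfies the regularity and accuracy assumptions of Yang et al. (2026). Their influence bound therefore applies to it. Yet no choice of weights, temperatures or sampler recovers the signal on all such instances within the query budget.

(3) *Oblivious outliers cost measurements, not exponential accuracy.* With $\varepsilon=0$, Theorem 3.3 needs only $L\asymp\log(bJ)$ and $b\asymp k/\kappa^2$, even if a fraction $1-\kappa$ of the noise entries is arbitrary. A similar separation between oblivious and adaptive outliers is known in linear regression (d'Orsi et al., 2021). The experiments of Yang et al. use oblivious outliers, so their success does not conflict with our barrier.

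(4) *Smoothness can replace accuracy, at a tight rate.* Let $1\le\Lambda^2\le ck/\log k$ and $\kappa=1$. By Lemma 3.4(iii), a $\Lambda$-Lipschitz denoiser that is reliable with only constant probability tolerates $\omega(\varepsilon)\le c/\Lambda^2$. A nonexpansive one thus corrects a constant fraction. The last part of Theorem 3.2 shows that this rate cannot be improved when it exceeds $C(L+\log Q)/k$.

## 5 Conclusion

We determined the breakdown point of inverse problem solvers that use a diffusion prior through its score network. A calibrated version of robust guidance attains it. In the worst case, further robustness must come from a more accurate network, a smoother network, or more evaluations. Changing the loss does not provide it.

**Limitations.** The recovery theorem assumes Gaussian linear measurements. It controls reconstruction error and does not assert closeness to a posterior distribution. The barrier is a worst-case query bound whose network has exponential size, so it does not show that networks trained in practice contain such hidden directions. We did not optimize constants and report no experiments.

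## Appendix A. Preliminaries

We use Hoeffding's inequality for independent sub-Gaussian variables and three Gaussian facts.

- **(G1)** If $f$ is $\Lambda$-Lipschitz, then $\mathbb P(f(Z)-\mathbb Ef(Z)>t)\le e^{-t^2/(2\Lambda^2)}$.
- **(G2)** If $\mathbb P(Z\in S)\ge1/2$, then $\mathbb P(\operatorname{dist}(Z,S)>t)\le e^{-t^2/2}$.
- **(G3)** For every vector $a$, $\mathbb P(Z+a\in S)\le\mathbb P(Z\in S)^{1/2}e^{\|a\|^2/2}$.

The first two are Gaussian concentration and isoperimetry (Boucheron et al., 2013). The third is Cauchy–Schwarz applied to the likelihood ratio.

**Lemma A.1 (Nearest point).** *Let $\mathcal Z$ be a fixed finite set containing a point $z_0$ with $\|z_0-x\|\le r$. Let $\hat z$ be a point of $\mathcal Z$ nearest to $x+sZ$. Then $\|\hat z-x\|\le r+2sW$, where $W\ge0$ and $\mathbb Ee^{tW}\le|\mathcal Z|e^{t^2/2}$ for $t\ge0$.*

*Proof.* Let $W=\max_{z\in\mathcal Z}\langle Z,z-z_0\rangle/\|z-z_0\|$, where the term $z=z_0$ is $0$. Bounding a maximum by a sum gives the moment bound. Comparing $\hat z$ with $z_0$ gives
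$$\|\hat z-x\|^2-r^2\le2s\langle Z,\hat z-z_0\rangle\le2sW(\|\hat z-x\|+r).$$
Factoring the left side proves the claim. ∎

## Appendix B. Proof of main results

### B.1 Proof of Theorem 3.3

We first study one iteration and drop the index $j$. Fix $x$, $\hat x$ and $\tau>0$ with $\|x-\hat x\|+\sigma\le\tau$, and put $s=\lambda\tau/(\kappa\sqrt b)$. Fix $\xi\in\mathbb R^b$ with at least $\kappa b/2$ entries of magnitude at most $\sigma$. The batch $B=(A,U)$ consists of a $b\times d$ Gaussian matrix and the rounding variables.

Let $(w^\circ,M^\circ)$ be the result of steps 2–4 on the uncorrupted data $Ax+\xi$. Given an integer $1\le n\le b$, call $(w,M)$ *admissible* if

- $w\in\{\pm1\}^b$ differs from $w^\circ$ in at most $n$ places, and
- $M\in[\kappa b/10,b]$ is an integer with $|M-M^\circ|\le n$.

Since $0<\psi'\le1$, corrupting at most $n$ entries always produces an admissible pair. Let $v(w,M)$ be the query in step 5. Call $B$ *safe for $(\hat x,T)$* if
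$$\mathbb P_Z\big(v(w,M)\in T\big)\le e^{-L/4}\qquad\text{for every admissible }(w,M).$$
There are finitely many pairs, so safety is a measurable property.

**Lemma B.1.** *There is a universal $\lambda\ge20$ such that the following holds. Suppose $L\ge\max\{8,\log b\}$ and $b\,\omega(n/b)\le16L$. If $T$ is a Borel set with $\mathcal N(x,s^2I)(T)\le2e^{-L}$, then $B$ is safe for $(\hat x,T)$ with probability at least $1-e^{-2L}$.*

*Proof.* The hypotheses give
$$n\big(n\log(eb/n)+4L\big)\le20\,bL,\qquad n\le4\sqrt{bL}.\tag{1}$$

*Step 1: decomposition.* Write $x-\hat x=\rho h$ with $\|h\|=1$ and $\rho\ge0$. Put $g=Ah$, let $\tilde g$ be an independent standard Gaussian vector, and set $\tilde A=A+(\tilde g-g)h^\top$. Then $\tilde A$ is a standard Gaussian matrix independent of $(g,U)$. The pair $(w^\circ,M^\circ)$ is a function of $(g,U)$.

With $s'=\sqrt{s^2-\gamma^2}$ and $G_w=\tilde A^\top w/\sqrt b$, we have
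$$v(w,M)=x+\gamma(G_w+\beta h)+s'Z,\qquad\beta=\frac{\langle g-\tilde g,w\rangle-M\rho/\tau}{\sqrt b}.\tag{2}$$

*Step 2: the bias $\beta$.* The uncorrupted residuals are $r_i=\rho g_i+\xi_i$. Let $\bar M=\sum_i\mathbb E\psi'(r_i/\tau)$. If $|\xi_i|\le\sigma$ and $|g_i|\le1$, then $|r_i|\le\tau$. Hence
$$\bar M\ge(\kappa b/2)\cdot0.68\cdot2^{-3/2}\ge\kappa b/10 .$$
Gaussian integration by parts gives
$$\mathbb E\langle g-\tilde g,w^\circ\rangle=\sum_i\mathbb E[g_i\psi(r_i/\tau)]=\bar M\rho/\tau .$$
The terms $(g_i-\tilde g_i)w_i^\circ$ are independent and uniformly sub-Gaussian. The terms $\psi'(r_i/\tau)$ are independent and bounded, and truncation at $\kappa b/10$ can only move their sum closer to $\bar M$. So, except with probability $4e^{-4L}$,
$$|\langle g-\tilde g,w^\circ\rangle-\bar M\rho/\tau|+|M^\circ-\bar M|\le C\sqrt{bL}.$$

Take a union bound over the at most $(2eb/n)^n$ signed subsets of size $n$, and use (1). Except with probability $e^{-4L}$, every admissible $w$ satisfies
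$$|\langle g-\tilde g,w-w^\circ\rangle|\le2\max_{|I|=n}\sum_{i\in I}|g_i-\tilde g_i|\le C\sqrt{bL}.$$
Since $|M-M^\circ|\le4\sqrt{bL}$ and $\rho\le\tau$, it follows that $|\beta|\le C\sqrt L$ for all admissible pairs.

*Step 3: the Gaussian part.* Fix an integer $M\in[\kappa b/10,b]$, which fixes $\gamma$ and $s'$. Define
$$f(z)=\mathbb P(x+\gamma z+s'Z\in T),\qquad S=\{f\le4e^{-L}\},\qquad\Phi=\operatorname{dist}(\cdot,S).$$
The standard Gaussian mean of $f$ is at most $2e^{-L}$, so $S$ has Gaussian measure at least $1/2$. Condition on $(g,U)$. Then $G_{w^\circ}$ is standard Gaussian, and (G2) gives $\Phi(G_{w^\circ})\le\sqrt{8L}$ except with probability $e^{-4L}$.

We control the increments with a symmetrization due to Schechtman (2006). Since $\|w\|=\|w^\circ\|$, the vectors $G^\pm=(G_w\pm G_{w^\circ})/2$ are independent. The coordinates of $G^-$ are i.i.d. with variance at most $n/b$. Given $G^+$, the difference
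$$\Phi(G_w)-\Phi(G_{w^\circ})=\Phi(G^++G^-)-\Phi(G^+-G^-)$$
is an odd, $2$-Lipschitz function of $G^-$. It has mean zero, so (G1) gives
$$\mathbb P\big(\Phi(G_w)-\Phi(G_{w^\circ})>t\big)\le e^{-bt^2/(8n)} .$$
There are at most $(eb/n)^n$ admissible $w$. By (1), the choice $t=\sqrt{160L}$ makes the union bound at most $e^{-4L}$. There are at most $b$ values of $M$. Hence, except with probability $2be^{-4L}$, we have $\Phi(G_w)\le16\sqrt L$ for all admissible pairs.

*Step 4: smoothing.* On these events, $G_w+\beta h$ lies within $C_1\sqrt L$ of $S$, where $C_1$ is universal and does not depend on $\lambda$. Also $\gamma/s'\le20/\lambda$. By (2) and (G3),
$$\mathbb P_Z(v(w,M)\in T)\le2e^{-L/2}\exp\big(200\,C_1^2L/\lambda^2\big).$$
For $\lambda\ge40C_1$ this is at most $2e^{-3L/8}\le e^{-L/4}$. The excluded events have total probability at most $(2b+5)e^{-4L}\le e^{-2L}$. ∎

***Proof of Theorem 3.3.*** We condition on $\xi$ throughout.

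*The batches.* Let $n=\min\{b,\lceil2\varepsilon b+L\rceil\}$, so that $n\le4\max\{\varepsilon b,L\}$. On $[0,1]$ the function $\omega$ is increasing, with $\omega(t)\le t$ and $\omega(at)\le a^2\omega(t)$ for $a\ge1$. Hence $b\,\omega(n/b)\le16L$.

The batch indices are independent of $(A,y)$, and Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4). A given batch has more than $n$ adversarial entries with probability at most $e^{(e-1)\varepsilon b-2\varepsilon b-L}\le e^{-L}$. It has fewer than $\kappa b/2$ entries with $|\xi_i|\le\sigma$ with probability at most $e^{-\kappa b/8}\le e^{-L}$.

Condition on batch indices for which the second event never occurs. We do not condition on the first event, and only add its probability at the end. The batches $B_j=(A^{(j)},U^{(j)})$ are then independent and distributed as in Lemma B.1.

*Backward construction.* Let $P_j=\mathcal N(x,s_j^2I)$ and $E_j=\{v:\|D(v,s_j)-x\|>\rho_j\}$. Reliability gives $P_j(E_j)\le e^{-L}$. Define $T_J=E_J$ and, for $j=J,\dots,2$,
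$$T_{j-1}=E_{j-1}\cup\big\{v\notin E_{j-1}:\ B_j\text{ is not safe for }(D(v,s_{j-1}),T_j)\big\}.$$
The set $T_j$ depends only on $B_{j+1},\dots,B_J$, so it is independent of $B_j$.

Suppose $P_j(T_j)\le2e^{-L}$. By Lemma B.1 and Fubini's theorem, the second set in the union has expected $P_{j-1}$-measure at most $e^{-2L}$ over $B_j$. By Markov's inequality, $P_{j-1}(T_{j-1})\le2e^{-L}$ except with probability $e^{-L}$. Iterate down to $T_1$ and apply Lemma B.1 once more. Except with probability $Je^{-L}$, the batch $B_1$ is safe for $(\hat x_0,T_1)$.

*Forward run.* Suppose $B_j$ is safe for $(\hat x_{j-1},T_j)$ and contains at most $n$ adversarial entries. The vector $Z_j$ is independent of $y$, of all batches and of the earlier iterates. Therefore $v_j\notin T_j$ with conditional probability at least $1-e^{-L/4}$. In that case $\|\hat x_j-x\|\le\rho_j$ and, if $j<J$, the batch $B_{j+1}$ is safe for $(\hat x_j,T_{j+1})$.

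By induction, $\|\hat x_J-x\|\le\rho_J$ except with probability $J(3e^{-L}+e^{-L/4})\le2Je^{-L/4}$.

Finally, $\rho_j=\eta+q(\rho_{j-1}+\sigma)$ with $q=(\lambda/\kappa)\sqrt{k/b}\le1/2$. Thus $\rho_J\le2^{1-J}+2\eta+2q\sigma\le3\eta+2q\sigma$. ∎

### B.2 Proof of Lemma 3.4

(i) Let $\hat z(V)$ be the center of the cover nearest to $V$. Lemma A.1, applied conditionally on $X$, gives $\|\hat z-X\|\le\eta+2sW$ with $\mathbb Ee^{tW}\le e^{k+t^2/2}$. By Jensen's inequality,
$$\|D_\mu(V,s)-\hat z\|\le\eta+2s\,\mathbb E[W\mid V].$$
By convexity, $\bar W=(W+\mathbb E[W\mid V])/2$ satisfies the same moment bound as $W$. So $\bar W\le\sqrt{2(k+K)}\le2\sqrt k$ except with probability $e^{-K}$, and then $\|D_\mu(V,s)-X\|\le2\eta+8s\sqrt k$.

Accuracy and Markov's inequality give $\|D-D_\mu\|\le s$ except with probability $e^{-K}$. Hence $\mathbb P(\|D(V,s)-X\|>2\eta+9s\sqrt k)\le2e^{-K}$. Markov's inequality over $X$ finishes the proof.

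(ii) On input $v=x+sZ$, draw $Z'$ and form $v^\pm=v\pm sZ'$. These are independent, each with law $\mathcal N(x,2s^2I)$. Compute $\lfloor e^{4K}\rfloor$ candidates $D(v^++\sqrt2sZ_i,2s)$ with fresh $Z_i$, and return the one nearest to $v^-$.

Let $r=\eta+2s\sqrt k$ and
$$f(z)=\mathbb P\big(\|D(x+\sqrt2s(z+Z_1),2s)-x\|\le r\big).$$
The Gaussian mean of $f$ is at least $3/4$, so $\{f\ge1/2\}$ has Gaussian measure at least $1/2$. By (G2), $G=(Z+Z')/\sqrt2$ lies within $\sqrt{2K}$ of this set except with probability $e^{-K}$. Then (G3) gives $f(G)\ge e^{-2K}/4$.

Since $\lfloor e^{4K}\rfloor\ge4Ke^{2K}$, some candidate is then within $r$ of $x$, except with probability $e^{-K}$. The candidates are independent of $v^-$. By Lemma A.1, except with a further probability $e^{-K}$, the output has error at most
$$r+2\sqrt2s\sqrt{10K}\le\eta+11s\sqrt k .$$
Markov's inequality over the seed $(Z',Z_1,Z_2,\dots)$ finishes the proof.

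(iii) The set of $z$ with $\|D(x+sz,s)-x\|\le\eta+s\sqrt k$ has Gaussian measure at least $1/2$. Apply (G2) with $t=\sqrt k/\Lambda$. ∎

### B.3 Proof of Theorem 3.2

The constants $c,C$ below do not depend on $C_0$, which is chosen last.

**Lemma B.2 (Attack).** *Let $x,u$ be independent $\mathcal N(0,I/d)$ vectors. There is a number $\theta\in(0,1]$, with $\theta^2\asymp\omega(\varepsilon)$ in case (a) and $\theta=\varepsilon/100$ in case (b), and an adversary who knows $u$, with the following property. The law of $(A,x,u,y)$ is within $0.03$ in total variation of a law under which, for all $v\ne0$, $r>0$ and $a\in\mathbb R^d$,*
$$\mathbb P\big(\langle v,\theta x-u\rangle\ge r\mid A,y\big)\le e^{-cdr^2/\|v\|^2},\tag{3}$$
$$\mathbb P\big(\|x-a\|\le1/2\mid A,y\big)\le e^{-cd}.\tag{4}$$

*Proof.* In each case we give a rule that, under the comparison law, changes each entry with probability at most $\varepsilon/100$. The actual adversary does nothing if the rule would exceed its budget. By Markov's inequality, ignoring this exception costs $0.01$ in total variation.

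Both rules use $x$ and $u$ only through $Ax$ and $Au$. Given $(A,y)$, the projection $x^\perp$ of $x$ on $\ker A$ is therefore still Gaussian, in at least $d/2$ dimensions. Among balls of a given radius, the centered one has the largest Gaussian measure. So the left side of (4) is at most $\mathbb P(\|x^\perp\|\le1/2)\le e^{-cd}$. It remains to prove (3).

*Case (b).* Let $W=\theta x-u$ and $\tilde x=x-\theta W/(1+\theta^2)$. These Gaussian vectors are uncorrelated, hence independent. Independently for each $i$, the adversary uses a maximal coupling to turn $(Ax)_i+\xi_i$ into $y_i\sim\mathcal N((A\tilde x)_i,1)$. An entry changes with probability at most $\mathbb E|(A(x-\tilde x))_i|/\sqrt{2\pi}\le\theta$. The resulting $y$ is independent of $W$, which proves (3).

*Case (a).* Let $g=Ax$, $g'=Au$ and $\Sigma=AA^\top/d$. With $A^+$ the pseudoinverse,
$$x=A^+g+x^\perp,\qquad u=A^+g'+u^\perp .$$
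Given $A$, the four components are independent, and $g,g'\sim\mathcal N(0,\Sigma)$.

Since $\mathbb E\|\Sigma-I\|_F^2=m(m+1)/d$, the event $\|\Sigma-I\|_F\le0.01$ has probability at least $0.99$. We condition $A$ on this event and replace the law of $(g,g')$ by $\mathcal N(0,I_{2m})$. The replacement has Kullback–Leibler cost at most $\|\Sigma-I\|_F^2$. By Pinsker's inequality, the two changes together cost at most $0.02$ in total variation. Also $\|A^+\|^2\le2/d$.

Let $G\sim\mathcal N(0,1)$, with density $\varphi$. Put $p=\varepsilon/200$ and define $t$ by $\mathbb P(|G|>t)=p$, so that $t\ge3$. Let $R_i$ be independent with density $re^{-r^2/2}/(1-e^{-t^2/2})$ on $(0,t)$. The rule is
$$y_i=\begin{cases}\operatorname{sign}(g_i')\,R_i,&|g_i'|>t,\\0,&|g_i'|\le t<|g_i|,\\g_i,&\text{otherwise.}\end{cases}$$
It changes an entry with probability at most $2p$.

Consider $0<|z|<t$. By symmetry, only the third branch contributes to the mean of $g_i$, and only the first contributes to the mean of $g_i'$. Using $\mathbb E[G;G>t]=\varphi(t)$, we obtain
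$$\mathbb E[g_i;\,y_i\in dz]=(1-p)\,z\varphi(z)\,dz,\qquad\mathbb E[g_i';\,y_i\in dz]=\frac{z\varphi(z)}{e^{t^2/2}-1}\,dz .$$
Given $y_i=0$, both means vanish by symmetry. Therefore
$$\mathbb E[\theta g_i-g_i'\mid y_i]=0\qquad\text{for}\qquad\theta=\frac1{(1-p)(e^{t^2/2}-1)}.$$
The Gaussian tail estimate $p\asymp e^{-t^2/2}/t$ gives $\theta\asymp pt\asymp\sqrt{\omega(\varepsilon)}$. Since $t\ge3$, we also have $\theta t\le1$.

Next, $g_i'$ and $\theta g_i$ are uniformly sub-Gaussian given $y_i$.

- The first branch has conditional probability at most $Cpt$. It contributes at most $Ct\,\mathbb E[e^{G^2/4};|G|>t]\le C\,\mathbb E[|G|e^{G^2/4}]\le C$ to $\mathbb E[e^{g_i'^2/4}\mid y_i]$. In the other branches, $g_i'$ is a standard normal conditioned on $[-t,t]$.
- In the first branch $g_i$ is standard normal, and in the third $|\theta g_i|\le1$. In the second, use $\theta t\le1$ and $\mathbb P(|G|>t+r\mid|G|>t)\le e^{-r^2/2}$.

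Given $(A,y)$, the entries of $\theta g-g'$ are thus independent, centered and uniformly sub-Gaussian. We have
$$\langle v,\theta x-u\rangle=\langle(A^+)^\top v,\theta g-g'\rangle+\langle v,\theta x^\perp-u^\perp\rangle .$$
The last term is an independent centered Gaussian of variance at most $2\|v\|^2/d$. Hoeffding's inequality gives (3). ∎

In both cases $\theta\ge c\varepsilon$ and $\theta^2k\ge cC_0L$.

**The prior.** Let $\nu$ be $\mathcal N(0,I/d)$ conditioned on $\|x\|^2\in[7/8,9/8]$. The conditioning changes the law by at most $2e^{-cd}$ in total variation. Let $N=\lfloor e^k\rfloor$. Draw the codebook $x_1,u_1,\dots,x_N,u_N$ independently from $\nu$, and let $\mu$ be uniform on $\{x_j\}$. When the signal is $x_j$, the adversary runs the attack with $u_j$.

**The network.** Put $s_0=2/\sqrt k$ and $R=2+2s_0\sqrt d\le6\sqrt{d/k}$. Let $H(t)$ equal $0$ for $t\le1$, $(t-1)^2/2$ on $[1,2]$, and $t-3/2$ for $t\ge2$. Then $H$ is $C^1$, with $0\le H'\le1$ and $t-2\le H(t)\le\max\{t,0\}$.

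Define $\Pi(v)=v-R\,H(\|v\|/R)\,v/\|v\|$, with $\Pi(0)=0$. This map is $C^1$ and $1$-Lipschitz. It is the identity on $\{\|v\|\le R\}$, and $\|\Pi(v)\|\le2R$ everywhere. Set
$$f_j(v)=\langle\Pi(v),x_j\rangle-\tfrac1{16}H\big(16\langle\Pi(v),u_j\rangle/\theta\big).$$
Then $\|\nabla f_j\|\le C/\theta$ and
$$f_j(v)\le\theta^{-1}\langle\Pi(v),\theta x_j-u_j\rangle+1/8 .\tag{5}$$

For $s>s_0$, let $D=D_\nu$, which does not depend on the codebook. For $s\le s_0$, put $\delta=e^{-1/(8s^2)}$ and
$$h_j(v)=\delta\,H\Big(\delta^{-1}e^{(f_j(v)-\|x_j\|^2/2)/s^2}\Big),\qquad D(v,s)=\frac{\sum_jh_j(v)x_j}{N\delta+\sum_jh_j(v)}.$$

For the last claim of the theorem, define $D'(v,s)=0$ if $s>1/(20\sqrt k)$, and otherwise
$$D'(v,s)=\sum_jx_j\min\Big\{1,\;4\Big(f_j(v)-\max\big\{\tfrac12,\max_{i\ne j}f_i(v)\big\}\Big)_+\Big\}.$$

**Lemma B.3.** *With probability at least $1/2$ over the codebook, $D$ and $D'$ have the accuracy, reliability and regularity properties stated in Theorem 3.2.*

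*Proof.* *Regularity.* For $s>s_0$, the Jacobian of $D_\nu$ is a conditional covariance divided by $s^2$, so its norm is at most $4/s^2$. For $s\le s_0$, we have $\|\nabla h_j\|\le C(h_j+2\delta)/(\theta s^2)$ and
$$\nabla D=\frac{\sum_j(x_j-D)\nabla h_j^\top}{N\delta+\sum_jh_j}.$$
Hence $\|\nabla D\|\le C/(\theta s^2)$. Each summand of $D'$ is $C/\theta$-Lipschitz, and at most one is nonzero at any point. So $D'$ is $C/\theta$-Lipschitz.

*Accuracy at high noise.* This is a soft-covering argument (Wyner, 1975). Let $\varphi_s$ be the density of $sZ$. For a law $\pi$, put
$$p_s^\pi(v)=\int\varphi_s(v-x)\,d\pi(x),\qquad q_s^\pi(v)=\int x\,\varphi_s(v-x)\,d\pi(x)=p_s^\pi(v)D_\pi(v,s).$$
Let $\Delta(s)=\|p_s^\mu-p_s^\nu\|_{L^1}+\|q_s^\mu-q_s^\nu\|_{L^1}$. Convolution contracts $L^1$, so $\Delta$ is nonincreasing.

Write $\ell_j(v)=\varphi_s(v-x_j)/\varphi_s(v)$, so that $\int\ell_j^2\varphi_s=e^{\|x_j\|^2/s^2}$. The functions $p_s^\mu/\varphi_s$ and $q_s^\mu/\varphi_s$ are averages of $N$ i.i.d. terms, with means $p_s^\nu/\varphi_s$ and $q_s^\nu/\varphi_s$. Cauchy–Schwarz gives
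$$\mathbb E\Delta(s_0)\le3N^{-1/2}e^{9k/64}\le5e^{-k/3}.$$
So $\Delta(s_0)\le e^{-k/4}$ with probability at least $3/4$. All denoisers here have norm at most $2$. On this event, for every $s>s_0$,
$$\mathbb E\|D_\mu-D_\nu\|^2\le4\int\|q_s^\mu-p_s^\mu D_\nu\|\le8\Delta(s)\le8e^{-k/4}\le s^2e^{-L}.$$
The last step uses $k\ge C_0L$ and $L\ge\log k$.

*Accuracy at low noise.* Since $\theta^2d\ge C_0k$, a union bound shows that, with probability at least $3/4$, all inner products between distinct codebook vectors have magnitude at most $\theta/32$. Assume this. For $s\le s_0$ and $V_j=x_j+sZ$, Gaussian tail bounds give
$$\mathbb P\big(\|V_j\|>R\ \text{ or }\ \langle V_j,u_j\rangle>\theta/16\big)\le2e^{-c\theta^2/s^2}.\tag{6}$$

If $\|v\|\le R$, the definitions give
$$0\le\ell_j-h_j\le2\delta+\ell_j\mathbf 1\{\langle v,u_j\rangle>\theta/16\}.$$
With $S=\sum_j\ell_j$, we have the identity
$$S\,(D_\mu-D)=\sum_j(\ell_j-h_j)(x_j-D)+N\delta D .$$
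The density of $V$ is $\varphi_sS/N$. Integrate the norm of this identity against $\varphi_s/N$ over $\{\|v\|\le R\}$, and apply (6) to the indicator terms and to the complement. This yields
$$\mathbb E\|D-D_\mu\|^2\le4\,\mathbb E\|D-D_\mu\|\le C\delta+Ce^{-c\theta^2/s^2}\le Ce^{-c\theta^2/s^2}.$$
Since $s^{-2}\ge k/4$ and $\theta^{-2}\le k$,
$$s^{-2}e^{-c\theta^2/s^2}\le C\theta^{-2}e^{-c\theta^2/(2s^2)}\le Ck\,e^{-c\theta^2k/8}.$$
For large $C_0$, the mean squared error is therefore at most $s^2e^{-L}$.

*Reliability of $D'$.* If $s>1/(20\sqrt k)$, the error is $\|x_j\|\le s\sqrt{500k}$. Otherwise, $|s\langle Z,x_i\rangle|\le1/8$ for all $i$, except with probability $2Ne^{-1/(144s^2)}\le2e^{-k}$. If the event in (6) also fails, then $f_j(V_j)\ge3/4$ and $f_i(V_j)\le1/2$ for $i\ne j$. Hence $D'(V_j,s)=x_j$. The total failure probability is at most $e^{-L}$. ∎

***Proof of Theorem 3.2.*** Fix a solver and either of the two networks. We bound the success probability averaged over the codebook. By symmetry we may take the signal to be $x_1$.

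Let $D^-$ be the network with index $1$ deleted from every sum and maximum, keeping the term $N\delta$. It is independent of $(A,x_1,u_1,y)$.

The original network equals $D^-$ on the open set $\{f_1<1/4\}$, at every noise level. For $D'$ this is immediate. For $D$, on this set
$$f_1-\|x_1\|^2/2<\tfrac14-\tfrac7{16}<-\tfrac18,$$
so $h_1=0$. By (5), the set contains every $v$ with $\langle\Pi(v),\theta x_1-u_1\rangle<\theta/8$.

Run the solver with $D^-$, using the same data and randomness. If the original run succeeds, then this second run does one of two things:

- it makes a query with $\langle\Pi(v),\theta x_1-u_1\rangle\ge\theta/8$, or
- it returns a point within $1/2$ of $x_1$.

We evaluate these events under the comparison law of Lemma B.2, at a cost of $0.03+4e^{-cd}$. In the second run, all queries and the output are conditionally independent of $(x_1,u_1)$ given $(A,y)$. Since $\|\Pi(v)\|\le12\sqrt{d/k}$, inequalities (3) and (4) bound the average success probability by
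$$0.03+4e^{-cd}+e^Le^{-c\theta^2k}+e^{-cd}\le0.05 .$$
At least half of the codebooks satisfy Lemma B.3. One of those therefore has success probability at most $0.1$. ∎

### B.4 Proof of Theorem 3.1

*Right inequality.* Suppose $k\,\omega(\varepsilon)\ge C_0(L+\log Q)$. Given any $m$, take $d\ge C_0(k^2+m^2)$ and apply Theorem 3.2(a) with $L+\log Q$ in place of $L$. This shows that $\varepsilon$ is not correctable. Together with $\omega\le1$, it proves the inequality.

*Left inequality.* Let
$$K=\min\big\{k,\ \max\{L,\tfrac14\log(Q/4)\}\big\}\ge c\min\{k,L+\log Q\}.$$
Run Algorithm 1 with parameters $k'=10^4k$, $\eta=1/6$, $\sigma=0$, $\kappa=1$ and $b=\lceil4\lambda^2k'\rceil$. Then $J=4$, and we take $m=4b=O(k)$.

If $K\le L$, apply Lemma 3.4(i) at the four levels $s_j$. Otherwise $L<K\le k$. In that case apply Lemma 3.4(i) with parameter $L$ at the levels $2s_j$, followed by Lemma 3.4(ii) with parameter $K$. This uses at most $4e^{4K}\le Q$ queries.

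In both cases, with probability at least $0.9$ over the signal and the seeds, the resulting denoiser is $(k',1/6,K/2)$-reliable at $(x,s_j)$ for all $j$. The assumptions on $k$ and $L$ give $K/2\ge\max\{8,\log b\}$.

Theorem 3.3 now applies whenever $\omega(\varepsilon)\le K/(2b)$. It gives error at most $1/2$ with probability at least $0.9-8e^{-K/8}\ge2/3$. Hence $\omega(\varepsilon^*)\ge cK/k$. ∎
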